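# Superadditivity in beta ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Last passage times are superadditive because paths can be concatenated. For general $\beta$ no last passage model for the $\beta$-ensembles is known. We prove that the $\beta$-Wishart ensembles of full rank, with arbitrary covariance, are nevertheless superadditive in the stochastic order if and only if $\beta\ge2$. The inequality holds for the $k$-th largest eigenvalue, for each $k$ separately. For $\beta\ge 2$ it passes to the Hermite ensembles and gives $(s+t)^{1/3}TW_\beta\succeq s^{1/3}TW_\beta+t^{1/3}TW_\beta$, with independent summands. This Tracy–Widom inequality fails for $\beta<1$, and we leave it open for $1<\beta<2$.

The method is a maximum principle in the covariance, and it also applies to discrete ensembles. The first row of the Meixner $\beta$-ensemble is superadditive for $\beta\ge2$. For all $\beta>0$ it is stochastically ordered in $\beta$ when the dimensions are scaled with $\beta$, which answers a question of Baslingker.

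## 1. Introduction and main results

Throughout, $\beta>0$ and $\theta=\beta/2$. For a vector $\lambda$ we put $|\lambda|=\sum_i\lambda_i$ and $\Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|$. We write $X\succeq Y$ if $\mathbb P(X\le x)\le\mathbb P(Y\le x)$ for all $x$. **The terms of a sum on the right of $\succeq$ are always independent.**

The Hermite $\beta$-ensemble of size $n$ has density proportional to $\Delta(\lambda)^\beta\prod_i e^{-\beta\lambda_i^2/4}$. Let $H^{(n)}_k$ be its $k$-th largest point. Ramírez, Rider and Virág [19] proved that
$$n^{1/6}\big(H_k^{(n)}-2\sqrt n\big)\Rightarrow A_{\beta,k},$$
where $A_{\beta,k}$ is the $k$-th point of the Airy$_\beta$ process. The law of $A_{\beta,1}$ is the Tracy–Widom distribution $TW_\beta$.

For real $M>N-1$, the Laguerre $\beta$-ensemble has density proportional to
$$\Delta(\lambda)^\beta\prod_{i=1}^N\lambda_i^{\theta(M-N+1)-1}e^{-\lambda_i},\qquad \lambda_1>\dots>\lambda_N>0. \tag{1}$$

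For $\beta=2$ and integer $M$, the point $\lambda_1$ has the law of the exponential last passage percolation (LPP) time across an $N\times M$ rectangle [14]. A path across a large rectangle can be assembled from paths across two smaller ones, so $\lambda_1$ is superadditive in the dimensions. Neither (1) nor the tridiagonal models display this property. We ask whether it survives for general $\beta$.

### 1.1. Superadditivity in Wishart ensembles

For $y\in(0,\infty)^N$ and real $M>N-1$, the $\beta$-Wishart ensemble $W(y;M)$ of [8, 10] has density
$$w(\lambda;y)=\frac1{Z}\prod_l y_l^{\theta M}\ \mathcal B(y;-\lambda)\,\Delta(\lambda)^\beta\prod_{i=1}^N\lambda_i^{\theta(M-N+1)-1}. \tag{2}$$
Here $\mathcal B={}_0F_0$ is the multivariate Bessel function, recalled in (8), and $Z$ does not depend on $y$. When all $y_l=1$, this is (1).

For $\beta=1,2,4$ and integer $M$, (2) is the eigenvalue density of $XX^*$. Here $X$ is a real, complex or quaternion $N\times M$ matrix whose real components are independent centered Gaussians, of variance $1/(2y_l)$ in row $l$.

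Let $\lambda_k(y;M)$ be the $k$-th largest point of $W(y;M)$, with $\lambda_k=0$ for $k>N$. Our main result is the following.

**Theorem 1.** *Let $\beta\ge2$. Let $y_0>0$, $y'\in(0,\infty)^{N_1-1}$ and $y''\in(0,\infty)^{N_2-1}$, and let $M_1>N_1-1$ and $M_2>N_2-1$ be real. Then for each $k\ge1$,*
$$\lambda_k(y_0,y',y'';M_1+M_2)\ \succeq\ \lambda_k(y_0,y';M_1)+\lambda_k(y_0,y'';M_2). \tag{3}$$

The two ensembles on the right share one row, as two concatenated paths do. For $N_1=N_2=1$, (3) is the addition rule for gamma variables and holds with equality.

**Corollary 1.** *Let $X$ be a complex or quaternion Gaussian matrix as above, with arbitrary row variances. Split it into $2\times2$ blocks, with diagonal blocks $X_{11}$ and $X_{22}$ of sizes $N_1\times M_1$ and $N_2\times M_2$, where $M_1\ge N_1$ and $M_2>N_2$. Then for each $k$, the $k$-th largest singular values satisfy*
$$s_k(X)^2\succeq s_k(X_{11})^2+s_k(X_{22})^2 .$$

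The deterministic bound gives only the larger of the two terms.

### 1.2. Hermite ensembles and Tracy–Widom distributions

Let $TW_\beta^{(w)}$ be the spiked Tracy–Widom law of Bloemendal and Virág [4], with boundary parameter $w\in\mathbb R$.

**Corollary 2.** *Let $\beta\ge2$ and $s,t>0$. Then*
$$\sqrt{s+t}\;H_k^{(n+m-1)}\succeq\sqrt s\;H_k^{(n)}+\sqrt t\;H_k^{(m)}\qquad(k\le\min(n,m)), \tag{4}$$
$$(s+t)^{1/3}A_{\beta,k}\succeq s^{1/3}A_{\beta,k}+t^{1/3}A_{\beta,k}\qquad(k\ge1), \tag{5}$$
$$(s+t)^{1/3}\,TW_\beta^{(w(s+t)^{1/3})}\succeq s^{1/3}\,TW_\beta^{(ws^{1/3})}+t^{1/3}\,TW_\beta^{(wt^{1/3})}\qquad(w\in\mathbb R). \tag{6}$$

The next result shows that the range of $\beta$ in Theorem 1 is exact, and that (5) also needs a restriction.

**Theorem 2.**

(a) *For every $\beta<2$, inequality (3) fails for some parameters with $k=1$, $N_1=2$ and $N_2=1$.*

(b) *For every $\beta<1$, inequality (5) fails for $k=1$ and $s=t$. Hence, if $G_{2n}\succeq G_n+G_n$ for all $n$ and $(G_n-\mu n)/(\sigma n^{1/3})\Rightarrow TW_\beta$ for some $\mu\in\mathbb R$ and $\sigma>0$, then $\beta\ge1$.*

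**Remark 1.** For $k=1$ and $\beta=1$, (5) follows from point-to-line LPP [1], by restarting at the endpoint of the optimal path. So the case $k=1$ of (5) is now decided for every $\beta$ outside $(1,2)$. We conjecture that it holds in that interval too, but we do not prove this. The example in Theorem 2(a) has non-scalar covariance and does not rule it out.

**Remark 2.** As in LPP, superadditivity removes error terms from tail bounds. Iterating (5) gives $\mathbb P(A_{\beta,k}>x)^n\le\mathbb P(A_{\beta,k}>n^{2/3}x)$. By [3], $\mathbb P(A_{\beta,k}>a)\le\exp(-\frac23\beta k a^{3/2}(1+o(1)))$ as $a\to\infty$. Letting $n\to\infty$, we get for $\beta\ge2$ and every $x>0$
$$\mathbb P(A_{\beta,k}>x)\le \exp\big(-\tfrac23\beta k\,x^{3/2}\big).$$

### 1.3. Meixner ensembles

Let $C_\nu$ be the Jack polynomials with parameter $1/\theta$, normalized by $\sum_{|\nu|=n}C_\nu(a)=|a|^n$. Put $[B]_\nu=\prod_{(i,j)\in\nu}(B+j-1-\theta(i-1))$. For $a\in[0,1)^N$ and real $M>N-1$, consider the Jack measure
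$$p(\nu;a)=\prod_l(1-a_l)^{\theta M}\ \frac{[\theta M]_\nu\,C_\nu(a)}{|\nu|!} \tag{7}$$
on partitions with at most $N$ rows. Let $R_\beta(a;M)$ be the length of its first row.

When all $a_l$ equal $q$, written $a=q^{N}$, this is the discrete $\beta$-ensemble [5] with Meixner weight. For $\beta=2$ and integer $M$, its first row is the LPP time with geometric weights [14].

**Theorem 3.** *Let $\beta\ge2$. Let $a_0\in(0,1)$, $a'\in(0,1)^{N_1-1}$, $a''\in(0,1)^{N_2-1}$ and $M_i>N_i-1$. Then*
$$R_\beta(a_0,a',a'';M_1+M_2)\succeq R_\beta(a_0,a';M_1)+R_\beta(a_0,a'';M_2).$$

Write $\mathsf a,\mathsf l$ for the arm and leg of a box, and put $j_\nu=\prod_{\square\in\nu}(\mathsf a+\theta\mathsf l+\theta)(\mathsf a+\theta\mathsf l+1)$. The Poissonized Jack–Plancherel measure with mean size $r^2$ gives $\nu$ the mass $e^{-r^2}(\theta r^2)^{|\nu|}/j_\nu$. Let $L_\beta(r)$ be the length of its first row.

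**Corollary 3.** *For $\beta\ge2$ and $r_1,r_2>0$, we have $L_\beta(r_1+r_2)\succeq L_\beta(r_1)+L_\beta(r_2)$.*

For $\beta=2$ this is Hammersley's inequality for increasing subsequences [13]. Our last result compares different values of $\beta$.

**Theorem 4.** *Let $0<\beta_1\le\beta_2$, $q\in(0,1)$ and $M_i>N_i-1$. If $\beta_1(N_1-1)\ge\beta_2(N_2-1)$ and $\beta_1M_1\ge\beta_2M_2$, then*
$$R_{\beta_1}(q^{N_1};M_1)\succeq R_{\beta_2}(q^{N_2};M_2).$$

### 1.4. Motivation and known results

The closest earlier work is Baslingker's paper [2]. Point-to-line, point-to-point and half-space passage times are ordered, and this orders the largest Laguerre eigenvalues for $\beta=1,2,4$. Baslingker extended the ordering to all $\beta$ by coupling tridiagonal matrices entry by entry, and asked for a version for Meixner ensembles. Theorem 4 is that version.

It is also proved in [2] that $\mathbb E\,TW_\beta$ is negative for $\beta\ge1$ and non-negative for small $\beta$. Since (5) forces $\mathbb E\,TW_\beta\le0$, this suggested that superadditivity has a threshold in $\beta$.

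Some cases of our inequalities follow from LPP. Theorem 1 with $\beta=2$, $k=1$ and integer $M_i$ follows from the identity between Wishart matrices and LPP with row-dependent rates [6]. Inequality (5) with $k=1$ and $\beta=1,2,4$ follows from [1, 14]. We know no earlier proof for other values of $\beta$. We also know none for $k\ge2$ at $\beta=2$, where Greene's theorem concerns $\lambda_1+\dots+\lambda_k$ and not $\lambda_k$.

Our proof treats the distribution function as a function of the covariance. This function satisfies a differential equation that is of second order in $y_0$ only. For $k=1$ the equation belongs to the system of Muirhead [17] and Kaneko [15], and its edge counterpart is the equation of [4]. The new step is that, for $\beta\ge2$, the convolution of two such distributions is a supersolution of the equation for the large ensemble.

## 2. Proof of Theorem 1

We index $y=(y_0,\dots,y_{N-1})$ and write $\partial_l=\partial/\partial y_l$ and $B=\theta M$.

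For $y_0<\dots<y_{N-1}$, let $D(y,du)$ be the Dixon–Anderson distribution on $y_0<u_1<y_1<\dots<u_{N-1}<y_{N-1}$:
$$D(y,du)=\frac{\Gamma(N\theta)}{\Gamma(\theta)^N}\,\Delta(u)\,\Delta(y)^{1-2\theta}\prod_{i,j}|y_i-u_j|^{\theta-1}\,du .$$
The Bessel function equals $e^{y\lambda}$ for $N=1$. For larger $N$ it satisfies [12, 18]
$$\mathcal B(y;\lambda)=\int e^{\lambda_1(|y|-|u|)}\,\mathcal B(u;\lambda_2,\dots,\lambda_N)\,D(y,du). \tag{8}$$
It is entire, and positive for real arguments. It is symmetric in each set of variables, and $\mathcal B(y;-\lambda)=\mathcal B(\lambda;-y)$.

We also use the following standard facts [7, 20]. Let $s_{ij}$ exchange two coordinates. The Dunkl operators
$$T_if=\frac{\partial f}{\partial \xi_i}+\theta\sum_{j\ne i}\frac{f-f\circ s_{ij}}{\xi_i-\xi_j}$$
are skew-symmetric for the measure $\Delta(\xi)^\beta d\xi$. The Dunkl kernel $E(\xi,-y)$ is entire. It is an eigenfunction of $T_i$ in the variable $\xi$ with eigenvalue $-y_i$, and in the variable $y$ with eigenvalue $-\xi_i$. Its average over permutations of $\xi$ is $\mathcal B(y;-\xi)$.

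For real $y$, the function $\xi\mapsto E(\xi,-y)$ is the Laplace transform of a probability measure on the convex hull of the permutations of $y$. The same holds with the roles of $\xi$ and $y$ exchanged. So $E(\xi,-y)$ and its derivatives decay exponentially in $\xi\in(0,\infty)^N$, locally uniformly in $y\in(0,\infty)^N$. This justifies all differentiations under integral signs below.

Lemmas 1 and 2 hold for every $\beta>0$.

**Lemma 1.**

(a) *$\lambda_k(y;M)$ is stochastically decreasing in each $y_l$ and increasing in $M$. It increases stochastically when a coordinate is appended to $y$, provided both ensembles are defined.*

(b) *Suppose $y$ tends to a point of $[0,\infty]^N$ with $p$ coordinates equal to $0$, $r$ coordinates equal to $\infty$, and remaining coordinates $\hat y$. Then $W(y;M)$ converges in law, in $[0,\infty]^N$, to the union of $p$ points at $\infty$, a sample of $W(\hat y;M-p)$, and $r$ points at $0$.*

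*Proof.* We use the recursive model of [8, 10]. List the coordinates of $y$ in any order as $v_1,\dots,v_N$. Given the points $\mu_1>\dots>\mu_{n-1}$ of step $n-1$, the points $z_1>\dots>z_n$ of step $n$ are the roots of
$$\frac{g_0}{z}+\sum_{j<n}\frac{g_j}{z-\mu_j}=v_n . \tag{9}$$
Here $g_0\sim\mathrm{Gamma}(\theta(M-n+1))$ and $g_j\sim\mathrm{Gamma}(\theta)$ are new independent variables.

Step $n$ has law $W(v_1,\dots,v_n;M)$. Indeed, put $c=\theta(M-n+1)$. By [11], the conditional density of $z$, on the set where it interlaces $\mu$, is a constant times
$$v_n^{\theta M}e^{-v_n(|z|-|\mu|)}\,\Delta(z)\,\Delta(\mu)^{1-2\theta}\prod_i z_i^{c-1}\prod_j\mu_j^{1-\theta-c}\prod_{i,j}|z_i-\mu_j|^{\theta-1}.$$
Multiplying by the density of $\mu$ and applying (8) gives (2).

Each root of (9) increases with the $\mu_j$ and the $g_j$, and decreases with $v_n$. Also $z_j\ge\mu_j$, and $g_0$ increases stochastically with $M$. This proves (a).

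For (b), list first the coordinates that tend to $0$, and last those that tend to $\infty$. In the variables $\zeta=1/z$ and $\eta_j=1/\mu_j$, equation (9) becomes
$$(g_0\zeta-v_n)\prod_j(\zeta-\eta_j)-\zeta\sum_jg_j\eta_j\prod_{i\ne j}(\zeta-\eta_i)=0 .$$
The leading coefficient is $g_0>0$. So the roots depend continuously on $(\eta,v_n)\in[0,\infty)^n$, and the first $N-r$ steps converge.

In the limit, all roots $\zeta$ vanish during the first $p$ steps. Afterwards $\zeta^p$ factors out, and what remains is the recursion for $W(\hat y;M-p)$. In each of the last $r$ steps, with $\mu_n=0$, we have $z_j\ge\mu_j$ and $\sum_j(z_j-\mu_j)=\sum_jg_j/v_n\to0$. Such a step therefore only appends a point at $0$. ∎

**Lemma 2.** *For $k\le N$ and $x\in\mathbb R$, the function $F(y)=\mathbb P(\lambda_k(y;M)\le x)$ is smooth and symmetric on $(0,\infty)^N$. It satisfies $\mathcal L^xF=0$, where*
$$\mathcal L^x=y_0\partial_0^2+(xy_0+1-B)\,\partial_0+\theta\sum_{l\ge1}\frac{y_l\partial_l-y_0\partial_0}{y_l-y_0}. \tag{10}$$

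*Proof.* For $x\le0$ we have $F=0$, so let $x>0$. Define $g(\xi)=\prod_i\xi_i^{B-1-\theta(N-1)}$ if all coordinates of $\xi=(\xi_0,\dots,\xi_{N-1})$ are positive and fewer than $k$ of them exceed $x$. Otherwise let $g(\xi)=0$. Put
$$\langle f\rangle=\int f(\xi)\,E(\xi,-y)\,g(\xi)\,\Delta(\xi)^\beta d\xi,\qquad\Phi=\langle1\rangle .$$
Since $g$ is symmetric, $\Phi$ is symmetric and $F$ is a constant times $\Phi\prod_ly_l^B$. Applying Dunkl operators in $y$ gives
$$\langle\xi_i\rangle=-\partial_i\Phi,\qquad\langle\xi_0^2\rangle=\partial_0^2\Phi+\theta\sum_{l\ge1}\frac{\partial_0\Phi-\partial_l\Phi}{y_0-y_l}.$$

As a function of $\xi_0$, $g$ is smooth except at $0$ and $x$, and its exponent at $0$ exceeds $-1$. Hence $h=\xi_0(\xi_0-x)g$ is locally absolutely continuous in $\xi_0$. The symmetry of $g$ gives
$$T_0h=\Big[(B+1)\xi_0+\theta\sum_{l\ge1}\xi_l-xB\Big]g .$$
The skew-symmetry of $T_0$ uses only integration by parts in $\xi_0$ and exchanges of coordinates, so it applies to $h$. It yields
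$$y_0\langle\xi_0^2-x\xi_0\rangle=\Big\langle(B+1)\xi_0+\theta\sum_{l\ge1}\xi_l-xB\Big\rangle .$$
In terms of $\Phi$, this reads
$$y_0\partial_0^2\Phi+(xy_0+B+1)\,\partial_0\Phi+\theta\sum_{l\ge1}\frac{y_l\partial_l\Phi-y_0\partial_0\Phi}{y_l-y_0}+xB\,\Phi=0 .$$
Substituting $\Phi=\text{const}\cdot F\prod_ly_l^{-B}$ gives $\mathcal L^xF=0$. ∎

The next lemma is the only place where $\beta\ge2$ is used.

**Lemma 3.** *Let $\beta\ge2$.*

(a) *For fixed $y_1<\dots<y_{N-1}$ and any continuous $\varphi\ge0$, the function*
$$y_0\mapsto\prod_{l\ge1}(y_l-y_0)^\theta\int\varphi(u)\,D(y,du)$$
*is non-increasing on $y_0<y_1$.*

(b) *If $0<y_0<y_l$ for all $l\ge1$, then for every $k\le N$ the density (2) satisfies*
$$\Big[\partial_0+\lambda_k-\frac B{y_0}-\sum_{l\ge1}\frac\theta{y_l-y_0}\Big]w(\lambda;y)\le0 . \tag{11}$$

*Proof.* In (a), the integrand depends on $y_0$ only through the factor
$$\mathbf 1\{u_1>y_0\}\prod_{l\ge1}\Big(\frac{u_l-y_0}{y_l-y_0}\Big)^{\theta-1}.$$
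This factor is non-increasing in $y_0$, because $u_l<y_l$ and $\theta\ge1$.

For $N=1$, (11) is an equality. For $N\ge2$ we may assume, by continuity and symmetry, that $y_1<\dots<y_{N-1}$. Apply (8) with $\lambda_k$ in the role of $\lambda_1$. This gives $e^{y_0\lambda_k}\mathcal B(y;-\lambda)=\int\varphi(u)D(y,du)$ for a positive function $\varphi$ that does not depend on $y_0$. By (a),
$$e^{y_0\lambda_k}\,y_0^{-B}\prod_{l\ge1}(y_l-y_0)^\theta\;w(\lambda;y)$$
is non-increasing in $y_0$. Differentiating gives (11). ∎

**Lemma 4** (maximum principle)**.** *Let $0<\rho\le\infty$ and $\Omega=\{y\in(0,\rho)^N:y_0\le y_l\text{ for all }l\ge1\}$. Let $\Omega^\circ$ be the subset where these inequalities are strict. Let*
$$\mathcal L=\alpha\,\partial_0^2+b\,\partial_0+\sum_{l\ge1}\gamma_l\,(\partial_l-\partial_0),$$
*where $\alpha>0$ and $b$ are continuous on $\Omega$, and $\gamma_l\ge0$ on $\Omega^\circ$. Suppose $U$ is smooth on $(0,\rho)^N$ and*

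1. *$\mathcal LU\ge0$ on $\Omega^\circ$;*
2. *$\partial_lU\ge\partial_0U$ at every point of $\Omega$ with $y_l=y_0$;*
3. *$\{y\in\Omega:U(y)\ge\delta\}$ is compact for every $\delta>0$.*

*Then $U\le0$ on $\Omega$.*

*Proof.* Suppose $U$ takes a value $2\delta>0$ in $\Omega$, and let $K=\{y\in\Omega:U\ge\delta\}$. Put $\phi=\exp\big(C(y_0+2\sum_{l\ge1}y_l)\big)$ with $C>0$. Then $\partial_l\phi>\partial_0\phi$ and $\mathcal L\phi\ge(\alpha C^2+bC)\phi$. Choose $C$ so that $\alpha C^2+bC>0$ on $K$, and then $\varepsilon>0$ so that $\varepsilon\phi<\delta$ on $K$.

Let $y^*$ maximize $V=U+\varepsilon\phi$ on $K$. Then $U(y^*)>\delta$, so $y^*$ is a local maximum of $V$ in $\Omega$.

If $y^*_l=y^*_0$ for some $l\ge1$, we can increase $y_l$ or decrease $y_0$ without leaving $\Omega$. Thus $\partial_lV\le0\le\partial_0V$ at $y^*$, which contradicts condition 2.

Otherwise $y^*\in\Omega^\circ$. Then $\nabla V=0$ and $\partial_0^2V\le0$ at $y^*$, so $\mathcal LV\le0$. This contradicts condition 1. ∎

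*Proof of Theorem 1.* Put $y=(y_0,y',y'')$, $N=N_1+N_2-1$, $M=M_1+M_2$ and $B_i=\theta M_i$. We use induction on $N$, for all $k$ at once. The case $N=1$ is the addition rule for gamma variables, so let $N\ge2$.

We begin with two reductions. If $k>\min(N_1,N_2)$, one summand in (3) vanishes and Lemma 1(a) gives the result. So assume $k\le\min(N_1,N_2)$.

We may also assume that $y_0$ is the smallest coordinate of $y$. Suppose instead that the smallest is $y_*$ and lies in $y'$, say. Replacing $y_0$ by $y_*$ in the second summand makes that summand stochastically larger. The resulting inequality is (3) with $y_*$ as the shared coordinate.

Fix $x>0$. Let $w_1,w_2$ be the densities of the two ensembles on the right of (3), and let $F_1(t),F_2(t)$ be the distribution functions of their $k$-th points. Define
$$F(y)=\mathbb P(\lambda_k(y;M)\le x),\qquad G(y)=\iint\mathbf 1\{\lambda'_k+\lambda''_k\le x\}\,w_1(\lambda')\,w_2(\lambda'')\,d\lambda'd\lambda'' .$$
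We must show that $U=F-G\le0$ on $\Omega$, with $\rho=\infty$. The operator (10) has the form required in Lemma 4, with $\alpha=y_0$ and $\gamma_l=\theta y_l/(y_l-y_0)$. We check the three conditions.

*Condition 1.* Let $I_1,I_2$ be the index sets of $y',y''$, and let $\sigma_i=\sum_{l\in I_i}\theta/(y_l-y_0)$. The variable $y_0$ occurs in both $w_1$ and $w_2$. Accordingly, write $\partial_0=\partial'+\partial''$ when acting on $G$. Then $\mathcal L^xG=S_1+S_2$, where
$$S_1=\Big[y_0(\partial')^2+y_0\partial'\partial''+\big(xy_0+1-B_1-B_2-y_0\sigma_1-y_0\sigma_2\big)\partial'+\sum_{l\in I_1}\frac{\theta y_l}{y_l-y_0}\partial_l\Big]G,$$
and $S_2$ is obtained by exchanging the two ensembles.

Write $G=\int F_1(x-\lambda''_k)\,w_2(\lambda'')\,d\lambda''$. Lemma 2 for the first ensemble, at level $t=x-\lambda''_k$, states that
$$\Big[y_0\partial_0^2+\big(ty_0+1-B_1-y_0\sigma_1\big)\partial_0+\sum_{l\in I_1}\frac{\theta y_l}{y_l-y_0}\partial_l\Big]F_1(t)=0 .$$
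Subtracting this under the integral leaves
$$S_1=y_0\int\partial_0F_1(x-\lambda''_k)\ \Big[\partial_0+\lambda''_k-\frac{B_2}{y_0}-\sigma_2\Big]w_2(\lambda'')\,d\lambda'' . \tag{12}$$
The first factor in the integrand is non-negative by Lemma 1(a). The second is non-positive on $\Omega^\circ$ by (11). Hence $S_1\le0$, and likewise $S_2\le0$. Since $\mathcal L^xF=0$, we get $\mathcal L^xU\ge0$.

*Condition 2.* Suppose $y_l=y_0$, with $l\in I_1$, say. By symmetry, $\partial_lF=\partial_0F$ and $\partial_lG=\partial'G$. Therefore $\partial_lU-\partial_0U=\partial''G$, which is non-negative by Lemma 1(a).

*Condition 3.* In the limit laws of Lemma 1(b), the $k$-th point equals $0$, equals $\infty$, or has a density. So neither side of (3) develops an atom at $x$. It follows that $U$ extends continuously to the closure $\overline\Omega$ of $\Omega$ in $[0,\infty]^N$.

It suffices to show that $U\le0$ on $\overline\Omega\setminus\Omega$. By continuity, we need only consider points with exactly one coordinate in $\{0,\infty\}$.

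If $y_l=\infty$ for some $l\ge1$, that coordinate is deleted from both sides of (3), and the induction hypothesis applies. If $y_0=0$ and $k=1$, then $F=0$. If $y_0=0$ and $k\ge2$, we need
$$\lambda_{k-1}(y',y'';M-1)\succeq\lambda_{k-1}(y';M_1-1)+\lambda_{k-1}(y'';M_2-1).$$
Let $y_*$ be a coordinate of $y'$, which exists because $N_1\ge k\ge2$. By the induction hypothesis, the left side dominates
$$\lambda_{k-1}(y';M_1-1)+\lambda_{k-1}(y_*,y'';M_2).$$
By Lemma 1(a), the last term dominates $\lambda_{k-1}(y'';M_2-1)$. This verifies condition 3.

Lemma 4 now gives $F\le G$ for every $x>0$, which is (3). ∎

## 3. Proofs of Corollaries 1 and 2 and Theorem 2

*Proof of Corollary 1.* Let $y'$ and $y''$ be the parameters of the rows of $X_{11}$ and $X_{22}$, and let $y_*$ be a coordinate of $y'$. The assumptions on the dimensions allow us to apply Theorem 1 to $W(y';M_1)$ and $W(y_*,y'';M_2)$. We then delete $y_*$ from the second ensemble by Lemma 1(a). ∎

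*Proof of Corollary 2.* The stochastic order is preserved under weak limits, and so is the independence of the summands.

Fix $N$ and let $M\to\infty$ in (1). The points $(\lambda_i-\theta M)/(\theta\sqrt M)$ converge in law to the Hermite ensemble of size $N$, by dominated convergence of the densities. Apply Theorem 1 with all $y_l=1$, $N_1=n$, $N_2=m$, $M_1=sL$ and $M_2=tL$. The centerings cancel, and $L\to\infty$ gives (4).

Next take $n=\lfloor sL\rfloor$ and $m=\lfloor tL\rfloor$, and use (4) with $(n,m)$ in place of $(s,t)$. Subtract $2(n+m)$ from both sides and divide by $L^{1/3}$. Since $(\sqrt n\,H_k^{(n)}-2n)/n^{1/3}\Rightarrow A_{\beta,k}$, we obtain (5).

For (6), note that $W(1/\ell,1,\dots,1;M)$ is the spiked Laguerre ensemble of [4], multiplied by $\theta$; see [10]. Suppose $M=N+O(1)$ and $(N/4)^{1/3}(2-\ell)\to w$. The main theorem of [4] then gives
$$\frac{\lambda_1/\theta-4N}{2^{4/3}N^{1/3}}\Rightarrow TW_\beta^{(w)}.$$
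Apply Theorem 1 with $N_1=M_1=\lfloor sL\rfloor$, $N_2=M_2=\lfloor tL\rfloor$ and $y_0=1/\ell$, where $\ell=2-w(4/L)^{1/3}$, and with all other $y_l=1$. Letting $L\to\infty$ gives (6). ∎

*Proof of Theorem 2.* (a) Let $\theta<1$ and $B=\theta M>1$. Take independent gamma variables $g,g',g''$ with shapes $B$, $\theta$ and $B-\theta$, and put $X=g/y_0$. By (9), $\lambda_1(y_0,1;M)$ has the law of the larger root $z$ of
$$\frac{g''}z+\frac{g'}{z-X}=1 .$$
Thus $0\le z-X\le g'+g''$ and $z-X-g'=g''(z-X)/z$.

As $y_0\to0$, the quantity $(z-X-g')/y_0$ tends to $g'g''/g$. It is bounded by $g''(g'+g'')/g$, which is integrable. Hence
$$\mathbb E\,\lambda_1(y_0,1;M)=\frac B{y_0}+\theta+y_0\,\theta\,\frac{B-\theta}{B-1}+o(y_0).$$
The ratio $(B-\theta)/(B-1)$ is strictly decreasing in $B$, and $\mathbb E\,\lambda_1(y_0;M_2)=\theta M_2/y_0$. So for $\theta M_1>1$, any $M_2>0$ and small $y_0$,
$$\mathbb E\,\lambda_1(y_0,1;M_1+M_2)<\mathbb E\,\lambda_1(y_0,1;M_1)+\mathbb E\,\lambda_1(y_0;M_2).$$
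This contradicts (3).

(b) Put $c=2\beta/3$. Dumaz and Virág [9] proved that, as $x\to\infty$,
$$S(x):=\mathbb P(TW_\beta>x)=x^{-3\beta/4}\exp\big(-cx^{3/2}+O(\sqrt{\log x})\big).$$
Let $\delta=x^{-1/2}(\log x)^{3/4}$, and let $j$ range over the integers with $0\le j\delta\le x^{1/4}$. There are $x^{3/4-o(1)}$ of them. For large $x$, uniformly in $j$,
$$S(x+(j+1)\delta)\le\tfrac12S(x+j\delta),\qquad(x+j\delta)^{3/2}+(x-j\delta)^{3/2}=2x^{3/2}+O(1).$$
Let $Y,Y'$ be independent with law $TW_\beta$. Summing over the disjoint events $Y\in(x+j\delta,x+(j+1)\delta]$ gives
$$\mathbb P(Y+Y'>2x)\ge\frac12\sum_jS(x+j\delta)\,S(x-j\delta)\ge x^{\frac34-\frac{3\beta}2-o(1)}e^{-2cx^{3/2}} .$$
On the other hand,
$$\mathbb P(2^{1/3}Y>2x)=x^{-\frac{3\beta}4+o(1)}e^{-2cx^{3/2}} .$$
For $\beta<1$ the first probability is eventually the larger, so (5) fails. Finally, the hypotheses on $G_n$ imply $2^{1/3}TW_\beta\succeq TW_\beta+TW_\beta$, and therefore force $\beta\ge1$. ∎

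## 4. Proofs of Theorems 3 and 4

In this section $a=(a_0,\dots,a_{N-1})$, $\partial_l=\partial/\partial a_l$ and $B=\theta M$. For an integer $m\ge0$, let
$$F(a)=\mathbb P(R_\beta(a;M)\le m).$$
By (7), $F$ is $\prod_l(1-a_l)^B$ times a symmetric polynomial, so it is continuous on $[0,1]^N$.

**Lemma 5.** *For every $\beta>0$, we have $\partial_lF\le0$ for all $l$, and $\mathcal M^mF=0$, where*
$$\mathcal M^m=a_0(1-a_0)\partial_0^2+\big[(B-1)a_0-m(1-a_0)\big]\partial_0+\theta\sum_{l\ge1}a_l\,\frac{(1-a_0)\partial_0-(1-a_l)\partial_l}{a_0-a_l}. \tag{13}$$

*Proof.* Kaneko [15] proved that, when no $[c]_\nu$ vanishes, the series
$$f={}_2F_1(B,b;c;a)=\sum_\nu\frac{[B]_\nu[b]_\nu}{[c]_\nu}\frac{C_\nu(a)}{|\nu|!}$$
satisfies the following equation, in which $A=\theta(N-1)$:
$$a_0(1-a_0)\partial_0^2f+\big[c-A-(B+b+1-A)a_0\big]\partial_0f+\theta\sum_{l\ge1}\frac{a_0(1-a_0)\partial_0f-a_l(1-a_l)\partial_lf}{a_0-a_l}=Bbf .$$
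Take $b=-m$, so that only partitions with $\nu_1\le m$ contribute. For these $[-m]_\nu\ne0$, so we may let $c\to-m$. Thus $F\Pi$ solves the equation with $b=c=-m$, where $\Pi=\prod_l(1-a_l)^{-B}$.

The function $\Pi={}_2F_1(B,b;b;a)$ solves the equation for generic $b=c$, hence also for $b=c=-m$. So the equation for $F$ has no term of order zero, and the coefficient of $\partial_0$ increases by $2Ba_0$. This is (13).

For the monotonicity, it suffices to treat $l=0$. We use the formulas of [16, Chapter VI]. Write $[B]_\nu C_\nu/|\nu|!=Q_\nu P_\nu$, where $P_\nu$ is the monic Jack polynomial and $Q_\nu=[B]_\nu/\prod_{\square\in\nu}(\mathsf a+\theta\mathsf l+1)$. The branching rule
$$P_\nu(a)=\sum_\mu\psi_{\nu/\mu}\,a_0^{|\nu|-|\mu|}P_\mu(a_1,\dots,a_{N-1}),\qquad\nu_1\ge\mu_1\ge\nu_2\ge\dots\ge\mu_{N-1}\ge\nu_N,$$
defines a joint law of $(\mu,\nu)$. By the skew Cauchy identity,
$$\sum_\nu\psi_{\nu/\mu}\,a_0^{|\nu|-|\mu|}Q_\nu=(1-a_0)^{-B}Q_\mu,$$
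so the law of $\mu$ does not depend on $a_0$.

Fix $\mu$ and put $d_{ij}=\nu_i-\nu_j+\theta(j-i)$. Up to positive factors that each depend on a single $\nu_i$,
$$\psi_{\nu/\mu}\propto\prod_{i<j}\frac{\Gamma(d_{ij}+1-\theta)}{\Gamma(d_{ij})},\qquad Q_\nu\propto\prod_{i<j}\frac{\Gamma(d_{ij}+1)}{\Gamma(d_{ij}+1-\theta)} .$$
Given $\mu$, the vector $\nu$ therefore ranges over a product of integer intervals, with interaction $\prod_{i<j}d_{ij}$. This weight is log-supermodular, since $\log d_{ij}$ is concave in $\nu_i-\nu_j$. The FKG inequality gives
$$a_0\,\partial_0\,\mathbb P(\nu_1\le m\mid\mu)=\mathrm{Cov}\big(|\nu|,\mathbf 1\{\nu_1\le m\}\mid\mu\big)\le0 .$$
Averaging over $\mu$ proves $\partial_0F\le0$. ∎

**Lemma 6.** *Let $\beta\ge2$ and $0<a_l<a_0<1$ for all $l\ge1$. Then*
$$J(\nu):=\Big[\partial_0-\frac{\nu_1}{a_0}+\frac B{1-a_0}+\sum_{l\ge1}\frac{\theta a_l}{a_0(a_0-a_l)}\Big]p(\nu;a)\ge0 .$$

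*Proof.* For $N=1$ we have $J=0$, so let $N\ge2$. Put $y_l=1/a_l$ and $\kappa=(\nu_1-\nu_N,\dots,\nu_1-\nu_2,0)$. The inversion formula for Jack polynomials gives $P_\nu(a)=P_\kappa(y)\prod_la_l^{\nu_1}$.

Since $\kappa$ has fewer than $N$ rows, the integral formula of Okounkov and Olshanski [18] applies. For distinct $y_l$ it states that $P_\kappa(y)=c_\kappa\int P_\kappa(u)\,D(y,du)$, with a constant $c_\kappa>0$. The polynomial $P_\kappa$ is positive on positive arguments. By Lemma 3(a) and continuity,
$$a_0^{-\nu_1}\,P_\nu(a)\prod_{l\ge1}(1-a_l/a_0)^\theta$$
is non-decreasing in $a_0$. Differentiating gives the claim. ∎

*Proof of Theorem 3.* We follow the proof of Theorem 1, by induction on $N=N_1+N_2-1$. The case $N=1$ is the addition rule for negative binomial variables. By the monotonicity in Lemma 5, we may assume that $a_0$ is the largest coordinate.

Fix $m\ge0$. Let $F$ and $G$ be the probabilities that the left and right sides are at most $m$, and put $U=F-G$. For the $i$-th ensemble on the right, let $F_i$ be the distribution function of the first row, and let $J_i$ be the expression in Lemma 6. The computation that gave (12), now with (13) in place of (10), gives
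$$\mathcal M^mG=a_0(1-a_0)\Big[\sum_{\nu''}\partial_0F_1(m-\nu''_1)\,J_2(\nu'')+\sum_{\nu'}\partial_0F_2(m-\nu'_1)\,J_1(\nu')\Big].$$
Both sums are finite. When $a_l<a_0$ for all $l\ge1$, they are non-positive by Lemmas 5 and 6. So $\mathcal M^mU\ge0$ there.

In the variables $y_l=1-a_l$, the operator $\mathcal M^m$ has the form of Lemma 4, with
$$\rho=1,\qquad \alpha=a_0y_0,\qquad \gamma_l=\frac{\theta a_ly_l}{y_l-y_0}.$$
We have just checked condition 1. Condition 2 follows from symmetry and monotonicity, exactly as before.

For condition 3, recall that $U$ is continuous on the closed cube. At $a_0=1$ we have $U=0$. Setting $a_l=0$ for some $l\ge1$ deletes that variable from (7), so $U\le0$ there by induction. Lemma 4 gives $F\le G$. ∎

*Proof of Corollary 3.* We have $C_\nu(q^N)/|\nu|!=q^{|\nu|}[\theta N]_\nu/j_\nu$. Take $q=1/(\theta L^2)$ and $N,M=rL+O(1)$. As $L\to\infty$, (7) converges for each $\nu$ to $e^{-r^2}(\theta r^2)^{|\nu|}/j_\nu$. Now apply Theorem 3 with all variables equal to $q$ and $N_i=M_i=\lfloor r_iL\rfloor$. ∎

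*Proof of Theorem 4.* Put $\theta_i=\beta_i/2$, $A_i=\theta_i(N_i-1)$ and $B_i=\theta_iM_i$. Fix $m\ge0$, and for scalars $a,z$ let
$$F_i(a,z)=\mathbb P\big(R_{\beta_i}(a,z,\dots,z;M_i)\le m\big),$$
where $z$ is repeated $N_i-1$ times. By Lemma 5, $F_i$ is non-increasing in both variables and $\mathcal N_iF_i=0$, where
$$\mathcal N_i=(a-z)\Big\{a(1-a)\partial_a^2+\big[(B_i-1)a-m(1-a)\big]\partial_a\Big\}+A_i\,z(1-a)\,\partial_a-\theta_i\,z(1-z)\,\partial_z .$$

Let $U=F_1-F_2$ on the compact set $\{0\le z\le q,\ z\le a\le1\}$. The hypotheses say that $A_2\le A_1$, $B_2\le B_1$ and $\theta_2\ge\theta_1$. Therefore, for $a<1$,
$$\mathcal N_2U=\big[(B_2-B_1)(a-z)a+(A_2-A_1)z(1-a)\big]\partial_aF_1-(\theta_2-\theta_1)\,z(1-z)\,\partial_zF_1\ge0 . \tag{14}$$
At $a=1$ we have $U=0$. At $z=0$ the two first rows are negative binomial with shapes $B_1\ge B_2$, so $U\le0$.

Suppose that $U-\varepsilon z$ has a positive maximum for some $\varepsilon>0$. At a maximum point we have $z>0$ and $a<1$. Since $z$ can be decreased without leaving the set, $\partial_zU\ge\varepsilon$ there. If $a>z$, then $\partial_aU=0$ and $\partial_a^2U\le0$. If $a=z$, then $\partial_aU\le0$. In both cases
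$$\mathcal N_2U\le-\varepsilon\,\theta_2\,z(1-z)<0,$$
which contradicts (14). Hence $U\le0$, and taking $a=z=q$ proves the theorem. ∎
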